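# From Congestion Prices to Tight Bounds for Online Selection on Parallel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an online selection problem, each arriving customer must be accepted or rejected at once, and one pays the cost of serving the accepted customers plus the rejection costs of the others. The lower bounds of Elmachtoub and Levi for such problems come from instances in which serving customers online is already hard. We ask whether selection can be hard when serving is easy, and we settle the question for makespan. On $m$ related machines, online scheduling without rejection has a constant competitive ratio. With rejection, we show that the optimal ratio for worst-case speeds is $(1+o(1))\ln\ln m/\ln\ln\ln m$ if the accepted jobs are scheduled after the last arrival. It is $\Theta(\log\log m/\log\log\log m)$ if they are dispatched immediately, which is the classical problem of online scheduling with rejection. For every fixed vector of speeds, we give a formula for the optimal ratio up to an absolute constant. On unrelated machines, with scheduling after the last arrival, the optimal ratio is $(1+o(1))\ln m/\ln\ln m$. The algorithms are deterministic and run in polynomial time, and the lower bounds allow randomization.

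## 1. Introduction

A make-to-order supplier has to decide which orders to take and how to produce them. Elmachtoub and Levi [10] isolated the first decision in their *online selection problems*, where acceptance is immediate and irrevocable but production can be planned afterwards. Their FairShare algorithm turns a suitable cross-monotonic cost sharing scheme into a selection rule. It has polylogarithmic competitive ratios for facility location, lot sizing and network design.

Their lower bounds have a common origin. The one for facility location modifies the instance of Fotakis [12] for online facility location. The one for Steiner tree modifies the instance of Imase and Waxman [15] for online Steiner tree. Each selection bound is the square root of the production bound that it came from. This suggests that selection inherits the difficulty of online production in a milder form. We ask whether that is the whole story. *Can choosing the customers, with production postponed to the end, be harder than serving all of them online?*

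One of their applications is a natural test. They report in passing an $O(\sqrt{\log N})$ ratio for scheduling $N$ customers on related machines, and give no lower bound. Here there is no hard production instance to modify, because jobs can be dispatched online within a constant factor of the optimal makespan [1]. On identical machines, a constant ratio remains possible when rejection is allowed [4]. We show that on related machines it does not, and we find the exact rate of growth.

**1.1. Models.** The supplier owns $m$ machines. Each customer brings one job and a rejection cost, and the production cost is the makespan of the accepted jobs. On *related* machines, a job of size $p$ takes time $p/s_i$ on a machine of speed $s_i$. On *unrelated* machines, processing times are arbitrary.

Under *deferred production*, the main model of [10], accepted jobs are scheduled after the last arrival. Under *immediate dispatch*, a job is placed on a machine when it is accepted. The second model is known as online scheduling with rejection [4].

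**1.2. Contributions.** For worst-case speeds, the optimal competitive ratio on related machines is

$$(1+o(1))\,\frac{\ln\ln m}{\ln\ln\ln m}$$

under deferred production, and within a constant factor of this under immediate dispatch (Theorems 2 and 4). On unrelated machines with deferred production it is $(1+o(1))\ln m/\ln\ln m$ (Theorems 3 and 4).

We also determine the ratio for *every* vector of speeds, in both models, up to an absolute constant (Theorem 5). It is the least $K$ for which a certain Kraft inequality holds. For example, speeds $s_i=i^{-a}$ with fixed $0<a<1$ give the ratio $\Theta((\log\log m/\log\log\log m)^a)$.

All upper bounds come from one algorithm, which we call *SurgePrice*. Cross-monotonic shares fall as customers are added, whereas its prices rise. Some departure from FairShare is necessary. For suitable speeds, FairShare has ratio $\Omega(\sqrt{\log m/\log\log m})$ with every cross-monotonic scheme, which is exponentially larger than the optimum (Theorem 6).

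**1.3. Literature Review.** Bartal et al. [4] introduced scheduling with rejection and gave an optimal $(3+\sqrt5)/2$-competitive algorithm for arbitrarily many identical machines. The online work on related machines that we know of treats two machines or special cases of three (He and Min [13], Dósa and He [9], Epstein and Zebedat-Haider [11]). Offline preemptive versions are studied by Hoogeveen et al. [14]. Choudhury et al. [7] consider a different model, in which a fixed fraction of the jobs may be rejected free of charge.

Without rejection, Aspnes et al. [1] gave an 8-competitive algorithm for related machines and an $O(\log m)$-competitive algorithm for unrelated machines. The latter is tight by Azar et al. [3]. Treating rejection as one more unrelated machine therefore gives the ratio $O(\log m)$ in all of our models. The bound stated in [10] rests on the cost shares of Bleischwitz and Schoppmann [6]. Bleischwitz and Monien [5] showed that cross-monotonic schemes cannot have constant budget balance for arbitrary jobs on related machines. For arbitrary speeds, we know of no earlier upper bound of $o(\log m)$ in terms of $m$, and of no superconstant lower bound.

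Several of our tools are borrowed. Exponential prices, and adversaries that offer geometrically increasing values, go back to Awerbuch et al. [2] and to [1]. Kesselheim et al. [17] identified supermodularity as the property behind such potentials, and Lemma 2 uses their telescoping argument. Grouping machines into speed classes is standard (see Chudak and Shmoys [8]). The lattice argument in Theorem 3 is due to Topkis [19], and the averaging argument in the Appendix follows Immorlica et al. [16].

Section 2 fixes the notation. Section 3 presents and analyzes SurgePrice, and Section 4 applies it. Section 5 proves the matching lower bounds. Section 6 treats arbitrary speed vectors, and Section 7 concludes. The limitation of FairShare is proved in the Appendix.

## 2. General Model and Notation

We keep the notation of [10]. Customers $1,\dots,N$ arrive in order, and $N$ is unknown. Let $U_k=\{1,\dots,k\}$ and $U=U_N$. Customer $k$ has rejection cost $r_k>0$, and $R(S)=\sum_{k\in S}r_k$. The production cost $P$ is a nondecreasing set function with $P(\emptyset)=0$ and $0<P(\{k\})<\infty$. We write $S+k$ for $S\cup\{k\}$.

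The set accepted among the first $k$ customers is $\mathcal A_k$, and the final accepted and rejected sets are $\mathcal A$ and $\mathcal R$. Under deferred production the algorithm pays $C(U)=P(\mathcal A)+R(\mathcal R)$. Under immediate dispatch, $P(\mathcal A)$ is replaced by the makespan of the algorithm's own schedule. The offline optimum is

$$C^*(U_k)=\min_{S\subseteq U_k}\big(P(S)+R(U_k\setminus S)\big),$$

which is nondecreasing in $k$. An algorithm is $\rho$-competitive if $\mathbb E[C(U)]\le\rho\,C^*(U)$ for every fixed input sequence. A lower bound for deferred production also holds for immediate dispatch.

For related machines, the speeds are $s_1\ge\dots\ge s_m>0$, and $\sigma_i=s_1+\dots+s_i$. Job $k$ has size $p_k$. For unrelated machines, job $k$ takes time $p_{ik}\in(0,\infty]$ on machine $i$. In both cases $P(S)$ is the minimum makespan of $S$. We also consider the *peak load* cost $P(S)=\max_{i\le m}\sum_{k\in S}a_{ik}$, where customer $k$ needs $a_{ik}\ge0$ units of each resource $i$.

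## 3. Algorithm

The algorithm keeps an estimate $T$ of the offline optimum and charges each customer the increase in a potential. Call customer $k$ *$T$-small* if $P(\{k\})\le T$. For each $T>0$, let $\Phi_T$ be a nondecreasing function on finite sets of $T$-small customers, with $\Phi_T(\emptyset)=0$. The family $\Phi$ is a *$(\kappa,L)$-potential* if it has the following four properties.

1. *Supermodularity.* $\Phi_T(A+k)-\Phi_T(A)\le\Phi_T(B+k)-\Phi_T(B)$ whenever $A\subseteq B$ and $k\notin B$.
2. *Scale monotonicity.* $\Phi_{T'}(A)\le\Phi_T(A)$ whenever $T'\ge T$.
3. *Stability.* If $B$ and $S$ are disjoint, $\Phi_T(B)\le T$ and $P(S)\le T$, then $\Phi_T(B\cup S)\le\kappa T$.
4. *Tightness.* If $\Phi_T(A)\le\kappa T$, then $P(A)\le LT$.

The algorithm has a parameter $\varepsilon\in(0,1]$. It also keeps a tally $z$ of the rejection costs paid since $T$ last changed.

> **SurgePrice.** Start with $T=\min\{r_1,P(\{1\})\}$ and $z=0$. When customer $k$ arrives:
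>
> 1. If $k$ is $T$-small and $r_k\ge\Phi_T(\mathcal A_{k-1}+k)-\Phi_T(\mathcal A_{k-1})$, propose to accept, and set $A'=\mathcal A_{k-1}+k$ and $z'=z$. Otherwise propose to reject, and set $A'=\mathcal A_{k-1}$ and $z'=z+r_k$.
> 2. If $\Phi_T(A')>\kappa T$ or $z'>(\kappa+1)T$, set $T:=(1+\varepsilon)T$ and $z:=0$, and return to Step 1.
> 3. Otherwise carry out the proposal, and set $\mathcal A_k=A'$ and $z:=z'$.

The idea is as follows. Customers whom we accept and the optimum rejects have paid for the potential they create, so that potential is small. By stability, adding all the customers of the optimum leaves it fairly small. This bounds both our production cost and the prices that we quoted to customers we should have accepted.

**3.1. Analysis.** The first lemma says that every group of accepted customers covers its own potential.

**Lemma 1.** *Whenever Step 2 is executed, $\Phi_T(B)\le R(B)$ for all $B\subseteq A'$.*

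*Proof.* Write $B=\{j_1<\dots<j_q\}$ and $B_i=\{j_1,\dots,j_i\}$. Let $T_i$ be the estimate under which $j_i$ was accepted, or is now proposed for acceptance. Then

$$\Phi_{T_i}(B_i)-\Phi_{T_i}(B_{i-1})\le\Phi_{T_i}(\mathcal A_{j_i-1}+j_i)-\Phi_{T_i}(\mathcal A_{j_i-1})\le r_{j_i}.$$

The first inequality is supermodularity, and the second is the acceptance rule. Since $T_1\le\dots\le T_q\le T$, scale monotonicity and induction give $\Phi_{T_i}(B_i)\le R(B_i)$ for each $i$, and then $\Phi_T(B)\le R(B)$. ∎

Next we show that the estimate is raised only when it is too low.

**Lemma 2.** *If $T\ge C^*(U_k)$ while customer $k$ is being processed, then Step 2 does not raise $T$.*

*Proof.* Let $S$ be an optimal accepted set for $U_k$, so $P(S)\le T$ and $R(U_k\setminus S)\le T$. Lemma 1 gives $\Phi_T(A'\setminus S)\le T$. By stability,

$$\Phi_T(A')\le\Phi_T(A'\cup S)\le\kappa T.$$

The customers counted in $z'$ that lie outside $S$ contribute at most $T$ to it. Let $Q$ be the set of those that lie in $S$, and let $Q_j=Q\cap U_j$. Members of $Q$ are $T$-small, so they failed the price test under the current value of $T$. Hence

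$$
\begin{aligned}
R(Q)&\le\sum_{j\in Q}\big(\Phi_T(\mathcal A_{j-1}+j)-\Phi_T(\mathcal A_{j-1})\big)\\
&\le\sum_{j\in Q}\big(\Phi_T(A'\cup Q_j)-\Phi_T(A'\cup Q_{j-1})\big)\\
&\le\Phi_T(A'\cup S)\le\kappa T.
\end{aligned}
$$

The second line uses supermodularity, and the third uses telescoping and $Q\subseteq S$. Thus $z'\le(\kappa+1)T$. ∎

**Theorem 1.** *Given a $(\kappa,L)$-potential, SurgePrice is $(1+\varepsilon)\big(L+(\kappa+1)(1+1/\varepsilon)\big)$-competitive under deferred production.*

*Proof.* The initial estimate is $C^*(U_1)$. By Lemma 2, each customer is eventually decided, and the final estimate satisfies $T\le(1+\varepsilon)C^*(U)$. The last execution of Step 2 certifies that $\Phi_T(\mathcal A)\le\kappa T$, so tightness gives $P(\mathcal A)\le LT$. The rejection costs paid under any one estimate are at most $\kappa+1$ times that estimate. The estimates form a geometric sequence with sum at most $(1+1/\varepsilon)T$. Adding the two bounds proves the theorem. ∎

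As in Corollary 1 of [10], the accepted customers can be passed to an online production algorithm.

**Corollary 1.** *If production without rejection has a $\beta$-competitive online algorithm, then Theorem 1 holds under immediate dispatch with $\beta L$ in place of $L$.*

## 4. Applications

Our potentials are built from one function. For an integer $K\ge3$, let $\varphi$ be the piecewise linear function on $[0,\infty)$ that agrees with $K^x$ at the integers. It is convex and increasing, and it satisfies

$$\varphi(0)=1,\qquad\varphi(x+1)=K\varphi(x),\qquad\varphi(x)\ge K^x.$$

A *load system* is a finite family of nonnegative additive set functions $\ell_{g,T}$ on $T$-small customers, indexed by *bottlenecks* $g$. We require that $\ell_{g,T}(A)$ be nonincreasing in $T$, and that $P(S)\le T$ imply $\ell_{g,T}(S)\le T$ for all $g$.

**Lemma 3.** *Given a load system and positive weights with $\sum_g w_g\le1$, let*

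$$\Phi_T(A)=T\sum_g w_g\big(\varphi(\ell_{g,T}(A)/T)-1\big).$$

*Then $\Phi$ is supermodular, scale monotone, and stable with $\kappa=2K$. Moreover, $\Phi_T(A)\le2KT$ implies $\ell_{g,T}(A)\le(2+\log_K(1/w_g))\,T$ for every $g$.*

*Proof.* A convex function of a nonnegative additive function is supermodular. Convexity also makes $(\varphi(x)-1)/x$ nondecreasing, so $T(\varphi(\ell/T)-1)$ is nonincreasing in $T$ for fixed $\ell$. The loads are nonincreasing in $T$ as well, which gives scale monotonicity.

If $\Phi_T(B)\le T$, then $\sum_g w_g\varphi(\ell_{g,T}(B)/T)\le2$. Adding a set $S$ with $P(S)\le T$ raises each argument of $\varphi$ by at most 1, so the sum becomes at most $2K$. This is stability.

Finally, $\Phi_T(A)\le2KT$ gives $w_gK^{\ell_{g,T}(A)/T}\le2K+1\le K^2$. ∎

On related machines, load bounds are converted into schedules by a standard list scheduling argument.

**Lemma 4.** *Suppose that each job $k\in A$ has an index $e(k)$ with $p_k\le\delta s_{e(k)}$. Suppose also that for every $i$, the jobs with $e(k)\le i$ have total size at most $\tau\sigma_i$. Then $P(A)\le\tau+\delta$.*

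*Proof.* Take the jobs in nondecreasing order of $e(k)$. Put job $k$ on whichever of the first $e(k)$ machines currently finishes earliest. The work already placed is at most $\tau\sigma_{e(k)}$, so that machine finishes by time $\tau$. The job adds at most $\delta$. ∎

We can now show that $m$ related machines present only about $\log m$ bottlenecks, one for each scale of cumulative speed.

**Theorem 2.** *On any $m$ related machines, SurgePrice can be made $(1+o(1))\ln\ln m/\ln\ln\ln m$-competitive under deferred production. Under immediate dispatch, the bound holds with $8+o(1)$ in place of $1+o(1)$. The $o(1)$ terms depend only on $m$.*

*Proof.* Let $d=1+\lceil\log_{1+\varepsilon}m\rceil$. For $g=0,\dots,d-1$, let $c_g=(1+\varepsilon)^gs_1$, and let $i_g$ be the largest index with $\sigma_{i_g}\le c_g$. Note that $i_{d-1}=m$. For a $T$-small job $k$, let $e_T(k)$ be the largest $i$ with $p_k\le Ts_i$. Define

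$$\ell_{g,T}(A)=\frac1{c_g}\sum_{k\in A:\ e_T(k)\le i_g}p_k.$$

This is nonincreasing in $T$, because $e_T(k)$ is nondecreasing. In a schedule of makespan at most $T$, all the jobs in the sum run on the first $i_g$ machines. So $P(S)\le T$ implies $\ell_{g,T}(S)\le T$, and we have a load system. Apply Lemma 3 with $w_g=1/d$.

To prove tightness, suppose that $\Phi_T(A)\le2KT$. Given $i$, let $g$ be least with $i\le i_g$, so that $c_g\le(1+\varepsilon)\sigma_i$. The jobs with $e_T(k)\le i$ then have total size at most $(1+\varepsilon)(2+\log_Kd)\,T\sigma_i$. Lemma 4 with $\delta=T$ shows that $\Phi$ is a $(2K,L)$-potential with

$$L=(1+\varepsilon)(2+\log_Kd)+1.$$

Put $D=\ln\ln m$ and, for large $m$, choose

$$\varepsilon=1/\lceil\ln D\rceil,\qquad K=\max\{3,\lceil D/\ln^3D\rceil\}.\tag{1}$$

Then $\ln d=(1+o(1))D$ and $\ln K=(1-o(1))\ln D$. Hence $L=(1+o(1))D/\ln D$, while $K/\varepsilon=O(D/\ln^2D)$. Theorem 1 gives the first claim. The second follows from Corollary 1 and the 8-competitive algorithm of [1]. ∎

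On unrelated machines, the loads depend on the assignment. We let the potential reassign all accepted jobs each time it is evaluated, which deferred production permits.

**Theorem 3.** *For makespan on $m$ unrelated machines, and for peak load on $m$ resources, SurgePrice can be made $(1+o(1))\ln m/\ln\ln m$-competitive under deferred production.*

*Proof.* For peak load, the resource loads form a load system. Lemma 3 with $w_i=1/m$ gives a $(2K,\,2+\log_Km)$-potential.

For unrelated machines, let $h(\ell)=(T/m)(\varphi(\ell/T)-1)$. Define $\Phi_T(A)$ as the minimum of $\sum_ih(\ell_i)$ over all fractional assignments of $A$ that use only pairs with $p_{ik}\le T$. Here $\ell_i$ is the resulting load of machine $i$. This function is nondecreasing in $A$. Raising $T$ lowers $h$ and allows more pairs, so $\Phi$ is scale monotone.

For stability, combine an optimal fractional assignment of $B$ with a schedule of $S$ of makespan at most $T$. That schedule uses only allowed pairs and adds at most $T$ to each load. The calculation in Lemma 3 then gives $\kappa=2K$.

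The same lemma's calculation shows that $\Phi_T(A)\le2KT$ forces all fractional loads to be at most $(2+\log_Km)T$. By the rounding theorem of Lenstra et al. [18], a fractional assignment that uses only processing times at most $T$ can be made integral while raising each load by at most $T$. So tightness holds with $L=3+\log_Km$.

It remains to prove supermodularity. Let $h^*(t)=\max_{\ell\ge0}(t\ell-h(\ell))$. For $y\in\mathbb R^m_{\ge0}$, let $\mu_k(y)=\min\{p_{ik}y_i:p_{ik}\le T\}$. Linear programming duality gives

$$\Phi_T(A)=\max_{y\ge0}F(A,y),\qquad F(A,y)=\sum_{k\in A}\mu_k(y)-\sum_ih^*(y_i).$$

Let $y$ and $y'$ be maximizers for sets $A$ and $B$. Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. Then

$$\mu_k(y\vee y')\ge\max\{\mu_k(y),\mu_k(y')\},\qquad\mu_k(y\wedge y')=\min\{\mu_k(y),\mu_k(y')\}.$$

The $h^*$ terms have the same total for the pair $y\vee y',\,y\wedge y'$ as for the pair $y,\,y'$. Therefore

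$$F(A\cup B,y\vee y')+F(A\cap B,y\wedge y')\ge F(A,y)+F(B,y').$$

It follows that $\Phi_T(A\cup B)+\Phi_T(A\cap B)\ge\Phi_T(A)+\Phi_T(B)$, which is equivalent to supermodularity.

In both cases, apply Theorem 1 with the parameters (1) for $D=\ln m$. ∎

These algorithms run in polynomial time on rational inputs. The estimate changes $O(\varepsilon^{-1}\log(C^*(U)/C^*(U_1)))$ times. Every argument of $\varphi$ is at most $N$, so each potential is an explicit sum or a linear program of polynomial size. The schedules in the tightness proofs are also found in polynomial time.

The table lists the optimal worst-case ratios. The entries without citations combine this section with the next, except for the trivial entry 1.

| Production cost | Online production, no rejection | Selection, deferred production | Selection, immediate dispatch |
|---|---|---|---|
| Identical machines | $\Theta(1)$ [1] | $\Theta(1)$ [4] | $\Theta(1)$ [4] |
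| Related machines | $\Theta(1)$ [1] | $(1+o(1))\frac{\ln\ln m}{\ln\ln\ln m}$ | $\Theta\big(\frac{\log\log m}{\log\log\log m}\big)$ |
| Unrelated machines | $\Theta(\log m)$ [1, 3] | $(1+o(1))\frac{\ln m}{\ln\ln m}$ | $\Theta(\log m)$ [1, 3] |
| Peak load | $1$ | $(1+o(1))\frac{\ln m}{\ln\ln m}$ | same as deferred |

## 5. Lower Bounds

The adversary sends to each bottleneck a line of identical batches with rapidly increasing rejection costs. Each line stops at a random time. The optimum keeps only the last batch of each line. An online algorithm cannot afford to reject a batch that is probably the last, so it is overloaded by the rare line that goes on for long.

A *batch* is a finite nonempty collection of customer requirements, of which the adversary may present several copies.

**Lemma 5.** *Let $K>1$, $b>0$, $\Lambda>0$ and $0<\theta<1$. Let $J_1,\dots,J_d$ be batches and $n_1,\dots,n_d$ positive integers such that:*

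*(B1) one copy of every batch can be served at total cost at most $b$;*

*(B2) for every $g$, serving at least a $\theta$ fraction of the customers in $n_g$ copies of $J_g$ costs at least $\Lambda$.*

*Put $Z=\sum_gK^{1-n_g}$. Then every randomized algorithm has competitive ratio at least*

$$\frac{\Lambda(1-e^{-Z})}{b+\Lambda Z/((1-\theta)K)}.$$

*Proof.* Choose independent $H_g\in\{1,\dots,n_g\}$ with $\Pr[H_g\ge t]=K^{1-t}$ for $1\le t\le n_g$. For $g=1,\dots,d$ in turn, present $H_g$ copies of $J_g$. We call these copies *line $g$*, and call the line *complete* if $H_g=n_g$. Copy $t$ has total rejection cost $u_gK^{t-n_g}$, divided equally among its customers, where

$$u_g=\frac{\Lambda}{(1-\theta)n_g}.$$

The offline solution can accept the last copy in each line and reject the rest. It rejects copy $t<n_g$ with probability $K^{-t}$. By (B1),

$$\mathbb E[C^*(U)]\le b+\sum_g\sum_{t<n_g}K^{-t}u_gK^{t-n_g}\le b+\frac{\Lambda Z}{(1-\theta)K}.$$

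Now fix a deterministic algorithm. Let $y_{gt}$ be the expected fraction of copy $t$ in line $g$ that it rejects, given $H_g\ge t$. On this event, the input up to the end of that copy depends only on $H_1,\dots,H_{g-1}$. So $y_{gt}$ is also the expected rejected fraction given that line $g$ is complete. Let $Y_g$ be the sum of the rejected fractions over the copies in line $g$. Then

$$\mathbb E[R(\mathcal R)]=\sum_g\sum_{t\le n_g}K^{1-t}u_gK^{t-n_g}y_{gt}=\sum_gK^{1-n_g}u_g\sum_{t\le n_g}y_{gt}=\mathbb E\Big[\sum_{g\text{ complete}}u_gY_g\Big].$$

Suppose that line $g$ is complete. If $Y_g\ge(1-\theta)n_g$, then $u_gY_g\ge\Lambda$. Otherwise $P(\mathcal A)\ge\Lambda$ by (B2). Hence

$$\mathbb E[C(U)]\ge\Lambda\Pr[\text{some line is complete}]=\Lambda\Big(1-\prod_g(1-K^{1-n_g})\Big)\ge\Lambda(1-e^{-Z}).$$

Yao's principle [20] completes the proof. ∎

Related machines can simulate many nearly independent bottlenecks.

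**Lemma 6.** *Let $n\ge2$ and $d\ge1$ be integers. For $g=1,\dots,d$, take $n^{2g}$ machines of speed $n^{-g}$, and add any number of machines of speed $n^{-d-1}$. Let $J_g$ consist of $n^{2g}$ jobs of size $n^{-g}$. Then (B1) holds with $b=1$, and for every $\theta$, (B2) holds with $n_g=n$ and $\Lambda=\theta(n-1)$.*

*Proof.* For (B1), give each job of $J_g$ its own machine of speed $n^{-g}$. For (B2), the jobs in question have total size at least $\theta n^{g+1}$. If one of them runs on a machine slower than $n^{-g}$, it takes time at least $n$. Otherwise they all run on machines of total speed $\sum_{h\le g}n^h<n^{g+1}/(n-1)$, and the makespan is at least $\theta(n-1)$. ∎

**Theorem 4.** *For every $m$ there are speeds for which every randomized algorithm on $m$ related machines has competitive ratio at least $(1-o(1))\ln\ln m/\ln\ln\ln m$. On $m$ unrelated machines, and for peak load on $m$ resources, every randomized algorithm has ratio at least $(1-o(1))\ln m/\ln\ln m$. These bounds hold even under deferred production.*

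*Proof.* For a large integer $n$, set

$$K=n\ln^3n,\qquad\theta=1-\frac1{\ln n},\qquad d=\lceil K^{n-1}\ln n\rceil,\qquad n_g=n.$$

Then $\ln n\le Z\le\ln n+1$ and $\ln d=(1+o(1))\,n\ln n$. If (B1) and (B2) hold with $b=1$ and $\Lambda=\theta(n-1)$, Lemma 5 gives the lower bound

$$\frac{\theta(n-1)(1-1/n)}{1+O(1/\ln n)}=(1-o(1))\,n.$$

For unrelated machines, let $J_g$ be one unit job that can run only on machine $g$. For peak load, let it be one customer who needs one unit of resource $g$. Both conditions hold provided that $d\le m$. The largest admissible $n$ is $(1+o(1))\ln m/\ln\ln m$.

For related machines, use Lemma 6. It needs $m_n=\sum_{g\le d}n^{2g}$ machines, and $\ln\ln m_n=(1+o(1))\,n\ln n$. The largest $n$ with $m_n\le m$ is $(1+o(1))\ln\ln m/\ln\ln\ln m$. The remaining machines receive the slow speed. ∎

To compare with [10], suppose that an upper bound $N$ on the number of customers is known. Only the $N$ fastest machines matter, so Theorem 2 holds with $N$ in place of $m$. The instance above has at most $nm_n$ customers, so the lower bound for related machines also holds in terms of $N$. Under deferred production, the optimal ratio for worst-case machines is thus $(1+o(1))\ln\ln N/\ln\ln\ln N$, compared with the $O(\sqrt{\log N})$ stated there.

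## 6. Extension to Every Vector of Speeds

A supplier owns one particular set of machines and would like to know the ratio for that set. Counting bottlenecks is not enough. An algorithm that may exceed the optimal makespan by a factor $K$ can also use machines that are $K$ times slower, and their total speed may be large.

Let $G=\lfloor\log_2(\sigma_m/s_1)\rfloor$. For $g=0,\dots,G$, let $j_g$ be the least index with $\sigma_{j_g}\ge2^gs_1$, and let $v_g=s_{j_g}$. Let $W(v)$ be the total speed of the machines whose speed is at least $v$. Define

$$\alpha_g(K)=\frac{K\,W(v_g/K)}{2^gs_1},\qquad\lambda(s)=\min\Big\{K\in\mathbb Z,\ K\ge3:\ \sum_{g=0}^GK^{-\alpha_g(K)}\le1\Big\}.$$

Since $\alpha_g(K)\ge K$, the minimum exists. Roughly, $\alpha_g(K)$ is the number of batches that bottleneck $g$ can absorb within makespan $K$. The condition is Kraft's inequality for a $K$-ary code with these word lengths.

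**Theorem 5.** *For every vector $s$ of speeds, every randomized algorithm has competitive ratio at least $\lambda(s)/30$. SurgePrice achieves $20\lambda(s)$ under deferred production and $90\lambda(s)$ under immediate dispatch.*

*Proof.* *Upper bound.* Let $K=\lambda(s)$ and write $\alpha_g=\alpha_g(K)$. The *class* of a $T$-small job $k$ is the largest $g$ with $p_k\le Tv_g$. It exists because $v_0=s_1$, and it is nondecreasing in $T$. Let $\ell_{g,T}(A)$ be the total size of the jobs in $A$ of class at most $g$, divided by $2^{g+1}s_1$.

Consider a schedule of makespan at most $T$. If $g<G$, jobs of class at most $g$ run on machines faster than $v_{g+1}$, and these have total speed less than $2^{g+1}s_1$. If $g=G$, then $\sigma_m<2^{g+1}s_1$. So we have a load system.

Apply Lemma 3 with $w_g=K^{-\lceil\alpha_g\rceil}$. These weights sum to at most 1 by the definition of $\lambda(s)$. If $\Phi_T(A)\le2KT$, then $\ell_{g,T}(A)\le(3+\alpha_g)T\le2\alpha_gT$. Thus the jobs of class at most $g$ have total size at most $4KT\,W(v_g/K)$.

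Let $e_g$ be the last machine of speed at least $v_g/K$. Then $e_g$ is nondecreasing in $g$, and $\sigma_{e_g}=W(v_g/K)$. Give every job of class $g$ the index $e_g$. Lemma 4 applies with $\tau=4KT$ and $\delta=KT$, so $\Phi$ is a $(2K,5K)$-potential. With $\varepsilon=1$, Theorem 1 gives the ratio $18K+4\le20K$. Corollary 1 with $\beta=8$ gives $88K+4\le90K$.

*Lower bound.* We may assume that $\lambda(s)\ge4$. Let $K=\lambda(s)-1$ and $\alpha_g=\alpha_g(K)$, so that $\sum_gK^{-\alpha_g}>1$. Let $J_g$ consist of $\lceil2^gs_1/v_g\rceil$ jobs of size $v_g$. Its total size lies between $2^gs_1$ and $2^{g+1}s_1$.

Give the jobs of $J_g$ the index $j_g$. The batches $J_0,\dots,J_g$ have total size at most $2^{g+2}s_1\le4\sigma_{j_g}$. So Lemma 4 with $\tau=4$ and $\delta=1$ gives (B1) with $b=5$.

Let $n_g=\lfloor\alpha_g\rfloor+1$. Half of the jobs in $n_g$ copies of $J_g$ have total size at least $K\,W(v_g/K)/2$. If one of them runs on a machine slower than $v_g/K$, the makespan exceeds $K$. Otherwise it is at least $K/2$. This gives (B2) with $\theta=1/2$ and $\Lambda=K/2$.

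The terms $K^{1-n_g}$ lie between $K^{-\alpha_g}$ and 1, so after discarding some batches we have $1\le Z\le2$. Lemma 5 now gives a ratio of at least

$$\frac{(K/2)(1-1/e)}{5+2}\ge\frac{\lambda(s)}{30},$$

where we used $K\ge3\lambda(s)/4$. ∎

The formula shows that the dependence on the speeds is delicate.

**Corollary 2.** *Fix $a\ge0$ and let $s_i=i^{-a}$. In both production models, the optimal deterministic and randomized ratios are, as $m\to\infty$,*

$$
\begin{cases}
\Theta(1)&\text{if }a=0\text{ or }a>1,\\[2pt]
\Theta\big((\log\log m/\log\log\log m)^a\big)&\text{if }0<a<1,\\[2pt]
\Theta(\log\log\log m/\log\log\log\log m)&\text{if }a=1.
\end{cases}
$$

*The constants may depend on $a$.*

*Proof.* If $a=0$, then $\alpha_g(3)\ge3\cdot2^{G-g}$, so $\lambda=3$. If $a>1$, then $G$ is bounded, and hence so is $\lambda$.

Let $0<a<1$. Then $\sigma_i=\Theta(i^{1-a})$, so $j_g^{1-a}=\Theta(2^g)$ and $G=\Theta(\log m)$. The machines of speed at least $v_g/K$ are the first $\min\{m,\lfloor K^{1/a}j_g\rfloor\}$. Therefore $\alpha_g(K)=\Theta(\min\{K^{1/a},K2^{G-g}\})$. For constants $c,c'>0$, it follows that

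$$(G+1)K^{-c'K^{1/a}}\le\sum_gK^{-\alpha_g(K)}\le(G+1)K^{-cK^{1/a}}+\sum_{j\ge0}K^{-cK2^j}.$$

The last sum is at most $1/2$ once $K$ exceeds a constant. Hence $\lambda^{1/a}\ln\lambda=\Theta(\ln G)$, which gives the claim.

If $a=1$, then $G=\Theta(\log\log m)$ and $W(v_g/K)\le2^g+1+\ln K$. So $\alpha_g(K)\ge K$ for all $g$, and $\alpha_g(K)\le3K$ whenever $2^g\ge\ln K$. Hence $\lambda\ln\lambda=\Theta(\ln G)$. ∎

## 7. Conclusion

Choosing customers can be harder than serving them. On related machines, online production loses only a constant factor, while selection loses an unbounded one even when production is postponed. The cause is that makespan is a maximum over many bottlenecks, whereas rejection costs add up across them. Rising prices handle this tradeoff optimally, up to lower-order terms for worst-case speeds under deferred production, and up to a constant factor for every vector of speeds.

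We have not determined the leading constant for related machines under immediate dispatch. Our bounds place it between 1 and 8. It would also be interesting to find an analogue of Theorem 5 for a fixed network or a fixed set of facilities.

## Appendix. Lower Bound for FairShare on Related Machines

We recall the algorithm from [10]. A scheme $\chi$ assigns a share $\chi(j,X)$ to each member $j$ of each subset $X$ of a fixed universe of potential customers. It is cross-monotonic if enlarging $X$ never raises a share. Given $c>0$, the Moulin mechanism starts from $X$ and repeatedly deletes a customer $j$ whose current share exceeds $cr_j$. Let $M(X)$ be the set that survives. FairShare accepts customer $k$ exactly when $k\in M(U_k)$.

The proof of Lemma 1 in [10] shows that $X\subseteq X'$ implies $M(X)\subseteq M(X')$. Indeed, the first member of $M(X)$ to be deleted in the run on $X'$ would at that moment have a share no larger than its share in $M(X)$, which it can afford.

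**Theorem 6.** *For every $m$ there are speeds such that FairShare has competitive ratio $\Omega(\sqrt{\log m/\log\log m})$ for every cross-monotonic scheme $\chi$ and every $c>0$.*

*Proof.* Use the machines of Lemma 6 with $d=n$, where $n=\Theta(\log m/\log\log m)$ satisfies $n^{2n+1}\le m$. The universe contains $n$ copies of each batch $J_g$. Every copy has total rejection cost $1/\sqrt n$, divided equally among its customers, and has a fixed internal order.

Choose one copy of each batch uniformly and independently, and present the chosen copies in order of $g$. The optimum is at most 1. If the expected rejected fractions of the $n$ batches sum to at least $n/2$, then FairShare pays at least $\sqrt n/2$ on some such input, and we are done.

Otherwise, there are an index $g$ and fixed copies of $J_1,\dots,J_{g-1}$ after which FairShare accepts, on average, more than half of a random copy of $J_g$. Present these fixed copies, followed by all $n$ copies of $J_g$. By the monotonicity of $M$, a customer who was accepted when its copy came alone is still accepted. So FairShare accepts at least half of the jobs in these $n$ copies, and by Lemma 6 it pays at least $(n-1)/2$.

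The optimum can reject all copies of $J_g$ and serve the rest, at cost at most $1+\sqrt n$. The ratio is therefore at least $(\sqrt n-1)/2$. ∎
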